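# The Minimax Rate of Simultaneous Local Model Selection for Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local model selection criterion compares $M$ candidate densities inside a window, and overlapping windows may favor different candidates. We ask how well one estimate can match the best candidate in all windows of a family at once. The loss is the local BHHJ power divergence of index $a\in[0,1]$ with respect to a reference probability measure. The candidates are bounded above and away from zero, and the true density is only assumed to be bounded above. For every family that contains an infinite window, the minimax regret, in the worst case over the reference measure and the candidates, is of order $\min\{1,(\log M+\gamma_n)/n\}$. Here $e^{\gamma_n}$ is the largest number of subsets of size at most $V$ that the windows cut from $n$ points, and $V$ is their VC dimension. The order is the same if every window may have its own estimate. For fixed $M$ and a fixed family, only the rates $1/n$, $(\log n)/n$ and $1$ occur. The estimator is obtained from medians of seven predictive densities through a minimax argument, and it need not integrate to one.

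*AMS (2000) subject classification.* Primary 62G07; Secondary 62B10, 62C20.

*Keywords and phrases.* Local model selection, Local BHHJ power divergence, Aggregation, Oracle inequality, Minimax regret, VC dimension, Star number

## 1 Introduction

A model that describes the center of a distribution well may describe its tails badly, so the choice among models depends on the region of interest. Avlogiaris et al. (2019) made this precise by weighting the power divergence of Basu, Harris, Hjort and Jones (BHHJ; Basu et al., 1998) with a kernel, and they derived an information criterion, $LDiv.IC$, for each fixed kernel. In regression, selection at a point or in a given region was studied by Yang (2008) and Zhang et al. (2023).

Let $\mathcal X$ be a measurable space in which points are measurable, and let $\mu$ be a probability measure on it. For $z,y\ge0$ put

$$\ell_a(z,y)=y^{1+a}-\Big(1+\frac1a\Big)zy^a+\frac1a z^{1+a},\quad 0<a\le1,\qquad \ell_0(z,y)=y-z+z\log\frac zy .$$

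The local BHHJ power divergence with kernel $h\ge0$ is

$$D_a^h(g,f)=\int_{\mathcal X}h(x)\,\ell_a(g(x),f(x))\,d\mu(x).\tag{1.1}$$

It is nonnegative for all nonnegative functions $g$ and $f$. The case $a=0$ is the local Kullback–Leibler divergence, and $a=1$ gives a squared $L_2$ distance. When $h$ is the indicator of a measurable set $W$, we write $D_a^W$ and call $W$ a window. Other kernels will be handled through their level sets.

In practice many windows are inspected, and their verdicts conflict. In the galaxy data of Avlogiaris et al. (2019, Table 4), overlapping kernels centered at 20, 22 and 22.5 select mixtures with five, four and three components. Two questions arise. What is lost by examining many windows? Can the verdicts be reconciled in one estimate that is, in each window, as good as the best model there?

To state these questions, fix $L\ge2$ and $M\ge2$. The candidates $f_1,\dots,f_M$ are known densities, for instance models fitted to a separate sample. We observe a random sample $X_1,\dots,X_n$ from an unknown density $g$. All densities are with respect to $\mu$, and we assume that

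$$L^{-1}\le f_j\le L\quad(j=1,\dots,M),\qquad g\le L.\tag{1.2}$$

No candidate is assumed to be correct anywhere. Let $\mathcal W$ be a family of windows, which by convention contains the empty set and at least one other set. The *simultaneous regret* of a nonnegative estimate $\hat f$ is

$$\mathcal R(\hat f,g)=\sup_{W\in\mathcal W}\Big\{D_a^W(g,\hat f)-\min_{j\le M}D_a^W(g,f_j)\Big\},\tag{1.3}$$

and its minimax value under (1.2) is

$$R_n(\mathcal W,M)=\sup_{\mu,f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_g\ E_g\,\mathcal R(\hat f,g).\tag{1.4}$$

Let $R_n^*(\mathcal W,M)$ be the same quantity when a separate estimate $\hat f_W$ may be used for each $W$ in (1.3), with outer expectation if necessary. Any criterion applied window by window is a rule of this kind. Clearly $R_n^*\le R_n$.

When the only nonempty window is $\mathcal X$, this is model selection aggregation. Its rate is $(\log M)/n$, and attaining it requires combining the candidates rather than returning one of them (Yang, 2000; Juditsky et al., 2008; Bellec, 2017). For finitely many windows and mixable losses, the specialist algorithms of Freund et al. (1997) and Chernov and Vovk (2009) have cumulative regret of order $\log M+\log|\mathcal W|$. Discretizing a family of VC dimension $V$ turns the last term into $V\log n$.

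The analogous problem in supervised learning is called multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022). Okoroafor (2026) obtains the rate $n^{-1/2}$ up to logarithmic factors, and Sun et al. (2026) give a condition for faster rates. Ardeshir et al. (2026) and Bergam et al. (2026) treat classification when each group has an error-free predictor. To our knowledge, earlier work does not determine the rate for an arbitrary given family, in that setting or in ours.

This paper determines it for (1.4). Under (1.2), and if some window is infinite, we prove that

$$R_n^*(\mathcal W,M)\asymp R_n(\mathcal W,M)\asymp\min\Big\{1,\frac{\log M+\gamma_n}{n}\Big\},\tag{1.5}$$

where $\gamma_n$ is defined in (2.1) and the constants depend only on $L$. Thus examining many windows costs $\gamma_n/n$, and reconciling them costs at most a constant factor. The VC dimension does not determine the rate, and many infinite families incur no logarithmic factor.

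Section 2 introduces $\gamma_n$. Section 3 constructs the estimator and states the main results. Section 4 applies them to tails, rolling windows and normal kernels. Section 5 concludes, and Section 6 contains the proofs.

## 2 The Local Complexity of a Family of Windows

Throughout, $c$ and $C$ denote positive constants that depend at most on $L$. They may change from line to line unless they carry a subscript.

A *trace* on a finite set $S\subseteq\mathcal X$ is a set $W\cap S$ with $W\in\mathcal W$. The set $S$ is *shattered* if all its subsets are traces, and the VC dimension $V\in[1,\infty]$ is the supremum of the sizes of shattered sets. We define the *local complexity* of $\mathcal W$ by

$$\gamma_n=\log\ \max_{|S|\le n}\ \#\{W\cap S:\ W\in\mathcal W,\ |W\cap S|\le V\}.\tag{2.1}$$

Without the restriction $|W\cap S|\le V$, this would be the logarithm of the usual growth function. Counts of small traces are familiar in combinatorial geometry (Clarkson and Shor, 1989; Dutta et al., 2016).

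Let $s$ be the supremum of the sizes of finite sets $S$ such that every one-point subset of $S$ is a trace on $S$. This is the star number of Hanneke and Yang (2015), with its center fixed at the empty set. Note that $V\le s$.

**Proposition 1.** *For every $n\ge1$,*

$$\max\{\min(V,n)\log2,\ \log(1+\min(s,n))\}\le\gamma_n\le\min\{n\log 2,\ V\log(e\min(s,n))\}.$$

The next lemma shows that $\gamma_n$ controls the windows of small mass under any weighting of the points. It is a shallow packing bound in the spirit of Dutta et al. (2016).

**Lemma 1.** *Let $V\le n$, $r>0$ and $0<\eta\le1$, and let $\nu$ be a finite measure carried by at most $n$ points. If $W_1,\dots,W_N\in\mathcal W$ satisfy $\nu(W_i)\le r$ and $\nu(W_i\triangle W_j)\ge\eta r$ for $i\ne j$, then $\log N\le C\gamma_n\log(e/\eta)$.*

From it we obtain a bound on an offset Rademacher process (cf. Liang et al., 2015; Zhivotovskiy and Hanneke, 2018). Here and below, $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

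**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, if $V\le n$ and $k\le n$, then for all points $x_1,\dots,x_k$ and real numbers $v_1,\dots,v_k$,*

$$E\exp\max_{W\in\mathcal W}\sum_{i=1}^k1_W(x_i)\,(\varepsilon_iv_i-C_0v_i^2)\le e^{C\gamma_n}.$$

These three results are proved in Section 6.1.

## 3 Simultaneous Local Model Selection

We first construct an estimator for a given prior, and then remove the prior by the minimax theorem. A similar duality is used in sequential prediction (Abernethy et al., 2009).

Until Theorem 1, suppose that $\mu$ has finite support and that $V\le n$. Let $g$ be drawn from a finitely supported prior $\Pi$ on densities bounded by $L$. The predictive densities are

$$g_t(x)=E\big(g(x)\mid X_1,\dots,X_{t-1}\big),\qquad t=1,\dots,n,$$

with $g_t=1$ on histories of probability zero. Let $T_1,\dots,T_7$ be independent and uniform on $\{1,\dots,n\}$, and put

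$$m(x)=\max\big\{L^{-1},\ \operatorname{median}(g_{T_1}(x),\dots,g_{T_7}(x))\big\},\qquad \hat f_\Pi(x)=E_T\,m(x),\tag{3.1}$$

where $E_T$ averages over the seven indices only. The classical progressive mixture (Yang, 2000) averages the $g_t$ themselves. Voting is known to remove logarithmic factors in noiseless classification (Hanneke, 2016a; Aden-Ali et al., 2024), but those arguments rely on an error-free candidate, which we do not have.

A *block* is a set of consecutive indices in $\{1,\dots,n\}$. We call random functions $F$ and $(\phi_t)_{t\in B}$ on $\mathcal X$ *admissible* for the block $B$ if $F$ is determined by the observations before $B$, each $\phi_t$ is determined by $X_1,\dots,X_{t-1}$, and $|\phi_t|\le F$. The next lemma says that prediction errors can be tested against adaptively chosen functions, provided that their envelope $F$ is fixed in advance.

**Lemma 3.** *There are constants $c_1$ and $C_1$ such that, if $|B|\le k\le n$, if $F$ and $(\phi_t)$ are admissible for $B$, and if $F\le c_1$, then*

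$$E\exp\max_{W\in\mathcal W}\Big\{\sum_{t\in B}\int_W\phi_t\,(g_t-g)\,d\mu-C_1k\int_WF^2d\mu\Big\}\le e^{C\gamma_n}.\tag{3.2}$$

*The expectation is over the prior and the sample.*

The following pointwise inequality is the central step. It reduces the regret of (3.1) to expressions of the form (3.2). For each $k\in\{1,2,4,\dots\}$ with $k\le n$, let $\mathcal B_k$ be the partition of $\{1,\dots,n\}$ into blocks of length $k$, the last possibly shorter. Then $|\mathcal B_k|\le2n/k$.

**Lemma 4.** *Let $f:\mathcal X\to[L^{-1},L]$ be a fixed function. For each sign, each such $k$ and each $B\in\mathcal B_k$, there are admissible functions $F^\pm_{k,B}\le L$ and $(\phi^\pm_{k,t})_{t\in B}$ such that, at every point,*

$$\ell_a(g,\hat f_\Pi)-\ell_a(g,f)\le\frac Cn+\sum_{\pm}\sum_k\sum_{B\in\mathcal B_k}\bigg\{\frac{C_2}{n}\Big(\frac kn\Big)^3\sum_{t\in B}\phi^\pm_{k,t}(g_t-g)-\frac1{32L}\Big(\frac kn\Big)^5(F^\pm_{k,B})^2\bigg\}.\tag{3.3}$$

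Lemmas 3 and 4 are proved in Sections 6.2 and 6.3. We can now state the main results, in which there is no prior and $\mu$ is an arbitrary probability measure.

**Theorem 1.** *Let $0\le a\le1$, let $\mathcal W$ be any family of windows, and let the candidates satisfy (1.2). There is an estimator $\hat f$ with values in $[L^{-1},L]$ such that, for every density $g\le L$,*

$$E_g\exp\{c\,n\,\mathcal R(\hat f,g)\}\le Me^{C\gamma_n}.\tag{3.4}$$

*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D_a^W(g,\hat f)\le\min_{j\le M}D_a^W(g,f_j)+C\,\frac{\log M+\gamma_n+\log(1/\delta)}{n}\qquad\text{for all }W\in\mathcal W.\tag{3.5}$$

**Theorem 2.** *Let $0\le a\le1$, and suppose that some window in $\mathcal W$ has infinitely many points. Then, for all $n\ge1$ and $M\ge2$, the minimax regrets under (1.2) satisfy*

$$c\min\Big\{1,\frac{\log M+\gamma_n}{n}\Big\}\le R_n^*(\mathcal W,M)\le R_n(\mathcal W,M)\le C\min\Big\{1,\frac{\log M+\gamma_n}{n}\Big\}.$$

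The proofs are in Sections 6.4 and 6.5. Combining Theorem 2 with Proposition 1 classifies the possible rates.

**Corollary 1.** *Fix $M$ and $\mathcal W$ as in Theorem 2. As $n\to\infty$, both $R_n$ and $R_n^*$ have exact order*

*(i) $1/n$, if $s<\infty$;*

*(ii) $(\log n)/n$, if $s=\infty$ and $V<\infty$;*

*(iii) $1$, if $V=\infty$.*

The star number plays a comparable role for empirical risk minimization in noiseless classification (Hanneke, 2016b). There a better algorithm removes the logarithm, whereas in case (ii) no rule does.

**Remark 1.** (Kernels.) Suppose that $0\le h\le1$ and that $\{h>u\}\in\mathcal W$ for $0<u<1$. Then $D_a^h=\int_0^1D_a^{\{h>u\}}du$. Integrating (3.5) for each fixed $j$ shows that it holds with $D_a^h$ in place of $D_a^W$, for all such kernels on the same event. The kernel may therefore be chosen after seeing the data.

**Remark 2.** (Refitting in each window.) Suppose that each of the $M$ models is a family $\{f_\theta:\theta\in[0,1]^q\}$ that satisfies (1.2) and is Lipschitz in $\theta$ for the supremum norms. Apply Theorem 1 to a grid of mesh $1/n$. Then (3.5) holds with the minimum taken over both the model and $\theta$, separately in each window. The numerator increases by $q\log(n+1)$, and $C$ depends also on the Lipschitz constant.

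## 4 Application

The rates in this section are those of Theorem 2. They hold under (1.2) and are understood to be truncated at one.

**4.1. Univariate Case: Tails and Rolling Windows.** Let $\mathcal W$ consist of the left tails, the right tails, and the unions of a left and a right tail of the real line. The middle one of three points cannot be isolated, so $s\le2$. The rate is $(\log M)/n$. Thus all tail thresholds together are no harder than a single window.

For intervals, $V=2$ and $s=\infty$, so the rate is $(\log M+\log n)/n$. By Remark 1, the upper bound covers all unimodal kernels of height one.

For unions of at most $q$ intervals, $V=2q$ and every set of at most $q$ points is a trace. Hence $\gamma_n\asymp q\log(en/q)$ for $n\ge2q$.

**4.2. Multivariate Case: Boxes and Normal Kernels.** Let $\mathcal X=\mathbb R^p$ with $p\ge2$, and let $n\ge2p$. Closed axis-parallel boxes, bounded or not, have $V=2p$, and so do their complements. The two families nevertheless have different rates.

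For boxes, put $q=\lfloor p/2\rfloor$ and place $\lfloor n/q\rfloor$ points on each segment $\{ue_{2i-1}+(1-u)e_{2i}:0<u<1\}$, $i\le q$, where the $e_i$ are the coordinate vectors. A box with a corner at the origin can cut out any choice of one point from each segment. Hence $q\log\lfloor n/q\rfloor\le\gamma_n\le2p\log(en/(2p))$, and the rate is

$$\frac{\log M+p\log(en/p)}{n}.$$

The complement of a box is a union of $2p$ tails. Remove these tails from $S$ in a fixed order. The trace is determined by the number of points removed at each step, so there are at most $\binom{4p}{2p}$ traces of size at most $2p$. Hence $2p\log2\le\gamma_n\le4p\log2$, and the rate is

$$\frac{\log M+p}{n}.$$

Finally, ellipsoids are positivity sets of quadratic polynomials, so they have $V\le(p+1)(p+2)/2$. By Remark 1, one estimator has expected regret at most $C(\log M+p^2\log(en))/n$ simultaneously over all normal kernels of height one, whatever their means and covariance matrices.

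## 5 Conclusions

Under the bounds (1.2), the cost of local model selection over a family of windows is governed by the number of its small traces. One estimate attains this cost in all windows, and separate estimates cannot improve its order.

Several questions remain. The lower bound is a worst case over $\mu$ and the candidates, and a particular choice of them may allow a faster rate. The estimator need not integrate to one, like any patchwork of local winners, and we do not know whether normalization changes the rate. The minimax argument gives no efficient algorithm. Finally, we have not optimized the dependence on $L$, and densities outside (1.2) are not covered.

## 6 Proofs

We write $\gamma=\gamma_n$. By Proposition 1, $\gamma\ge\log2$, so additive constants can be absorbed into $C\gamma$.

### 6.1. Proofs of the Results of Section 2

*Proof of Proposition 1.* The lower bounds follow by taking for $S$ a shattered set, or a set whose one-point subsets are traces. The bounds $n\log2$ and $V\log(en)$ follow by counting subsets.

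Suppose that $s<\infty$, and let $U$ be the union of the traces on $S$ of size at most $V$. Take a minimal cover of $U$ by such traces. Each member contains a point that lies in no other member. On the set formed by one such point from each member, every one-point subset is a trace. So the cover has at most $s$ members, and $|U|\le sV$. A set of at most $sV$ points has at most $(es)^V$ subsets of size at most $V$. ∎

*Proof of Lemma 1.* We first show that, for $|S|\le n$ and real $k>0$,

$$\#\{W\cap S:|W\cap S|\le k\}\le e^\gamma\{e(1+k/V)\}^V.\tag{6.1}$$

Let $\mathcal T$ be the family on the left. A finite family of sets shatters at least as many sets as it has members (Pajor, 1985). Each set $A$ shattered by $\mathcal T$ has $|A|\le V$ and is contained in some $T\in\mathcal T$. Following Clarkson and Shor (1989), form $S'$ by keeping each point of $S$ independently with probability $\rho=V/(k+V)$. Then

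$$P(T\cap S'=A)\ge\rho^V(1-\rho)^k\ge(\rho/e)^V.$$

On this event $A$ is a trace on $S'$ of size at most $V$, and there are at most $e^\gamma$ such traces. Summing over $A$ gives (6.1).

Now let $N\ge2$. As in Dudley (1978), we separate the windows by a random subset. Keep each point $x$ of the support of $\nu$ independently with probability $1-e^{-\lambda\nu\{x\}}$, where $\lambda=3\log N/(\eta r)$. The probability that some two of the $W_i$ have the same trace is at most $\binom N2N^{-3}\le1/4$. Each trace has expected size at most $\lambda r$, so the average size of the $N$ traces is at most $2\lambda r$ with probability at least $1/2$.

Some outcome therefore has at least $N/2$ distinct traces of size at most $4\lambda r$. By (6.1),

$$\log N\le\log2+\gamma+V+V\log\Big(1+\frac{12\log N}{\eta V}\Big)\le\log2+\gamma+V+V\log\frac{24}\eta+\frac12\log N.$$

The last step uses $\log(1+uv)\le\log u+v$ for $u\ge1$ and $v\ge0$. Since $V\log2\le\gamma$, the lemma follows. ∎

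*Proof of Lemma 2.* Put $\nu=\sum_iv_i^2\delta_{x_i}$ and $Y(W)=\sum_i\varepsilon_iv_i1_W(x_i)$. Let $Y_r$ be the maximum of $Y(W)$ over windows with $\nu(W)\le r$. The process $Y$ has sub-Gaussian increments for the distance $\nu(W\triangle W')^{1/2}$, and $Y(\emptyset)=0$.

By Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6), with probability at least $1-2e^{-u^2}$ the oscillation of such a process is at most an absolute constant times the sum of its entropy integral and $u$ times its diameter. For the windows with $\nu(W)\le r$, the diameter is at most $\sqrt{2r}$, and Lemma 1 bounds the entropy integral by $C\sqrt{r\gamma}$. Thus

$$P\{Y_r>C\sqrt r(\sqrt\gamma+u)\}\le2e^{-u^2},\qquad u\ge0.$$

Integration gives $Ee^{Y_r}\le e^{C'(\gamma+r)}$ for an absolute constant $C'$. With $C_0=C'+1$, the expectation in the lemma is at most

$$\sum_{r=1}^\infty e^{-C_0(r-1)}Ee^{Y_r}\le e^{C\gamma}.\qquad∎$$

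### 6.2. Proof of Lemma 3

*Proof.* We may assume that $|B|=k$. Since $\mu$ has finite support, we may also regard $\mathcal W$ as finite. Write

$$\int_W\phi_t(g_t-g)\,d\mu=\Big[(\phi_t1_W)(X_t)-\int_W\phi_tg\,d\mu\Big]-\Big[(\phi_t1_W)(X_t)-\int_W\phi_tg_t\,d\mu\Big].$$

The first bracket is a martingale difference for the filtration generated by $g$ and the observations. The second is a martingale difference for the filtration generated by the observations alone. In each case, $X_t$ has a conditional density $p_t\le L$.

Let $\mathbf 1(x)=(1_W(x))_{W\in\mathcal W}$, and define the convex function

$$\Phi(z)=\exp\max_W\Big\{z_W-C_1k\int_WF^2d\mu\Big\},\qquad z\in\mathbb R^{\mathcal W}.$$

By convexity, it suffices to bound, in either filtration,

$$E\,\Phi\Big(\sum_{t\in B}\Big[\psi_t(X_t)\mathbf 1(X_t)-\int\psi_t\mathbf 1\,p_t\,d\mu\Big]\Big),\tag{6.2}$$

where $\psi_t=\pm2\phi_t$. We condition on the past of the block, so that $F$ and $\Phi$ are fixed.

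The first step replaces the adapted sequence by an independent one. Haghtalab et al. (2021) make a related reduction by coupling; here convexity is enough. Let $\Psi$ be convex, let $X$ have density $p\le L$, let $U$ have law $\mu$, and let $|\psi|\le2F$. For every $z$,

$$E\Psi\big(z+\psi(X)\mathbf 1(X)-E\psi(X)\mathbf 1(X)\big)\le E\Psi\big(z+2\varepsilon\psi(X)\mathbf 1(X)\big)\le E\Psi\big(z+4L\varepsilon F(U)\mathbf 1(U)\big).\tag{6.3}$$

The first inequality is the usual symmetrization. For the second, put $\chi_x(u)=E\Psi(z+\varepsilon u\mathbf 1(x))-\Psi(z)$. This function is even, convex and zero at the origin. Therefore

$$p(x)\chi_x(2\psi(x))\le L\chi_x(4F(x))\le\chi_x(4LF(x)),$$

and integration with respect to $\mu$ gives the claim.

Apply (6.3) conditionally to the terms of (6.2), from the last to the first. At each step, $\Psi$ is $\Phi$ averaged over the independent terms already substituted. Put $v=4LF$ and $C_1=96C_0L^2$. We find that (6.2) is at most

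$$E\exp\max_W\Big\{\sum_{t=1}^k\varepsilon_t(v1_W)(U_t)-6C_0k\int_Wv^2d\mu\Big\},$$

where $U_1,\dots,U_k$ are independent with law $\mu$.

Let $u_W=4C_0v^21_W$. The expression in braces is the average of

$$G_W=\sum_t1_W(U_t)\{2\varepsilon_tv(U_t)-4C_0v(U_t)^2\}\quad\text{and}\quad H_W=\sum_tu_W(U_t)-3k\int u_W\,d\mu.$$

Lemma 2, applied conditionally on the $U_t$, gives $E\exp\max_WG_W\le e^{C\gamma}$.

For $H_W$, take an independent copy $(U_t')$ and use the identity $u-3u'=2(u-u')-u-u'$. Jensen's inequality, random exchange of $U_t$ and $U_t'$, and convexity give

$$E\exp\max_WH_W\le E\exp\max_W\sum_t\{4\varepsilon_tu_W(U_t)-2u_W(U_t)\}.$$

With $c_1=1/(23C_0L)$ we have $u_W\le1/(8C_0)$, and hence $2u_W\ge C_0(4u_W)^2$. Lemma 2 bounds this expectation by $e^{C\gamma}$ as well. Convexity of the exponential completes the proof. ∎

### 6.3. Proof of Lemma 4

*Proof.* Fix a point $x$ and omit it from the notation. For $0\le a\le1$, the function $y\mapsto\ell_a(g,y)$ is convex, and

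$$\frac{\partial}{\partial y}\ell_a(g,y)=(y-g)w(y),\qquad w(y)=(1+a)y^{a-1}.\tag{6.4}$$

On $[L^{-1},L]$ we have $L^{-1}\le w\le2L$. By Jensen's inequality and Fubini's theorem,

$$\ell_a(g,\hat f_\Pi)-\ell_a(g,f)\le\int_f^LP_T(m>y)(y-g)w(y)\,dy+\int_{1/L}^fP_T(m<y)(g-y)w(y)\,dy.\tag{6.5}$$

Call these integrals $I^+$ and $I^-$. We bound $I^+$ in three steps.

*Step 1: a sum over time.* For $y\in(f,L)$, call an index $t$ *high* if $g_t>y$. Let $N_t(y)$ be the number of high indices in $\{1,\dots,t\}$, with $N_0=0$. Then $m>y$ exactly when at least four of the $T_i$ are high. In that case, let $\tau(y)$ be the fourth smallest high $T_i$, counted with multiplicity.

Put $\beta(u)=P\{\mathrm{Bin}(7,u)\ge4\}$, so that $\beta(u)\ge u^4$ and $\beta'(u)=140u^3(1-u)^3$. Then

$$\alpha_t(y):=P_T\{m>y,\ \tau(y)=t\}=\beta\Big(\frac{N_t(y)}n\Big)-\beta\Big(\frac{N_{t-1}(y)}n\Big)\le\frac{140}n\Big(\frac{N_t(y)}n\Big)^3.\tag{6.6}$$

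In particular, $\alpha_t$ is determined by $X_1,\dots,X_{t-1}$. Writing $y-g=(g_t-g)-(g_t-y)$, we obtain

$$I^+=\sum_{t=1}^n(g_t-g)\int_f^L\alpha_tw\,dy-J,\qquad J=E_T\int_f^{\max(f,m)}(g_{\tau(y)}-y)w(y)\,dy.\tag{6.7}$$

*Step 2: a lower bound for $J$.* Suppose that $m>f$. At most three of the values $g_{T_i}$ lie strictly below $m$, so these values cut $(f,m)$ into at most four intervals. For $y$ inside one of the intervals, $g_{\tau(y)}$ is at least its right endpoint. An interval of length $b$ therefore contributes at least $b^2/(2L)$ to the integral in $J$. By the Cauchy–Schwarz inequality,

$$J\ge\frac1{8L}E_T(m-f)_+^2=\frac1{8L}\int_f^L2(y-f)\,\beta\Big(\frac{N_n(y)}n\Big)dy.$$

Let $\Delta_k$ be the length of $\{y\in(f,L):N_n(y)\ge k\}$. Since $N_n$ is nonincreasing in $y$,

$$\Delta_k^2=\int_f^L2(y-f)1\{N_n(y)\ge k\}\,dy.$$

Summation over powers of two gives $\sum_k(k/n)^41\{N_n\ge k\}\le2(N_n/n)^4\le2\beta(N_n/n)$. Hence

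$$J\ge\frac1{16L}\sum_k\Big(\frac kn\Big)^4\Delta_k^2.\tag{6.8}$$

*Step 3: the envelopes.* For $B\in\mathcal B_k$, let $t_0=\min B-1$, and let $F^+_{k,B}$ be the length of $\{y\in(f,L):N_{t_0}(y)\ge k\}$. With $C_2=140\cdot4^3\cdot2L$, define

$$\phi^+_{k,t}=\frac n{C_2}\Big(\frac nk\Big)^3\int_f^L\alpha_t(y)w(y)\,1\{2k\le N_t(y)<4k\}\,dy.$$

If $t\in B$ and $N_t(y)\ge2k$, then $N_{t_0}(y)\ge k$, because $t-t_0\le k$. Together with (6.6), this gives $0\le\phi^+_{k,t}\le F^+_{k,B}\le L$. These functions are therefore admissible.

They account for all of the first term in (6.7), except for the part where $N_t(y)\le1$. That part is at most $C/n$, since $\sum_t\alpha_t1\{N_t\le1\}\le\beta(1/n)\le35/n^4$.

Finally, $F^+_{k,B}\le\Delta_k$ and $|\mathcal B_k|\le2n/k$, so (6.8) yields

$$J\ge\frac1{32L}\sum_k\sum_{B\in\mathcal B_k}\Big(\frac kn\Big)^5(F^+_{k,B})^2.$$

This bounds $I^+$ by $C/n$ plus the terms of (3.3) with the plus sign.

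For $I^-$, take $y\in(L^{-1},f)$. Then $m<y$ exactly when $g_{T_i}<y$ for at least four of the $T_i$. Repeat the three steps with the order on $y$ reversed and with $N_t(y)=\#\{t'\le t:g_{t'}<y\}$. The identity $g-y=-(g_t-g)-(y-g_t)$ gives the same bound, with $-F^-_{k,B}\le\phi^-_{k,t}\le0$. ∎

### 6.4. Proof of Theorem 1

*Proof.* If $V\ge n$, then $\gamma=n\log2$, and $\hat f=f_1$ satisfies (3.4) because its regret is at most $C$. So let $V<n$.

*Step 1: a given prior.* Suppose that $\mu$ has finite support. In this step and the next, the $f_j$ may be any functions with values in $[L^{-1},L]$. Fix $j$ and apply Lemma 4 with $f=f_j$. Put

$$c_3=\min\Big\{\frac{c_1}L,\frac1{32LC_1C_2}\Big\},\qquad\lambda_k=c_3\frac kn.$$

Let $Z^\pm_{k,B}\ge0$ be the maximum in (3.2) for the functions $\lambda_k\phi^\pm_{k,t}$ and $\lambda_kF^\pm_{k,B}$. Lemma 3 gives $E\exp Z^\pm_{k,B}\le e^{C\gamma}$. Integrating (3.3) over $W$ and using $C_1C_2c_3\le1/(32L)$, we get

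$$n\max_W\{D_a^W(g,\hat f_\Pi)-D_a^W(g,f_j)\}\le C+\frac{C_2}{c_3}\sum_\pm\sum_k\sum_{B\in\mathcal B_k}\Big(\frac kn\Big)^2Z^\pm_{k,B}.$$

The weights $(k/n)^2$ have total at most $2\sum_k2k/n\le8$, whatever the value of $n$. Multiply by $c=c_3/(8C_2)$, apply Jensen's inequality to the exponential, and sum over $j$. This gives

$$\sum_g\Pi(g)\,E_g\exp\{cn\mathcal R(\hat f_\Pi,g)\}\le Me^{C\gamma}.\tag{6.9}$$

*Step 2: removing the prior.* On the finite support of $\mu$, the estimators with values in $[L^{-1},L]$ form a compact convex subset of a Euclidean space. For each $g$, the left side of (3.4) is a continuous convex function of the estimator.

Take any finite set of densities bounded by $L$. By the minimax theorem and (6.9), some estimator satisfies (3.4) for all densities in this set. By compactness, one estimator satisfies it for all densities bounded by $L$.

*Step 3: general $\mu$.* A family of finite VC dimension is totally bounded for the distance $\mu(W\triangle W')$ (Dudley, 1978). Choose a finite $1/n$-net $\mathcal W_0\subseteq\mathcal W$. Round each $f_j$, with error at most $1/n$, to a simple function with values in $[L^{-1},L]$. The net and these functions generate a finite partition of $\mathcal X$.

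Move the $\mu$-mass and the observations in each cell to one point of that cell. The density of the moved observations is the cell average of $g$, which is at most $L$. Apply Step 2, and extend the estimate to be constant on cells.

By (6.4), the difference $\ell_a(g,y)-\ell_a(g,y')$ is affine in $g$. On windows of $\mathcal W_0$, the regret against the rounded candidates therefore equals the regret in the finite problem. The same difference is bounded and Lipschitz for $y,y'\in[L^{-1},L]$. Returning to $\mathcal W$ and to the original candidates thus adds at most $C/n$. This proves (3.4), and Markov's inequality gives (3.5). ∎

### 6.5. Proof of Theorem 2

*Proof.* The upper bound follows from (3.4), Jensen's inequality and the bound $\mathcal R\le C$. For the lower bound, write $R^*=R_n^*(\mathcal W,M)$. We prove three inequalities:

$$nR^*\ge c\min(n,\log M),\qquad nR^*\ge c\{\min(n,V)-1\},\qquad nR^*\ge c\gamma-CV\ \ \text{if }V<n.\tag{6.10}$$

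These suffice. The first two give $nR^*\ge c\min(n,V)$. If $V\ge n$, then $\gamma=n\log2$. If $V<n$, a convex combination with the third inequality removes the term $CV$. In both cases $nR^*\ge c\gamma$, and the first inequality supplies the term $\log M$.

*A common construction.* Take a finite set $A$, a point $x_0\notin A$, and positive weights $k_x$, $x\in A$, with $\sum_xk_x\le4n$. Let $\mu\{x\}=k_x/(8n)$ for $x\in A$, and put the remaining mass, which is at least $1/2$, on $x_0$.

For $\sigma\in\{-1,1\}^A$, let $g_\sigma(x)=1+\sigma_x/2$ on $A$, and choose $g_\sigma(x_0)$ so that $g_\sigma$ is a density. Set $g_\sigma=1$ elsewhere. All its values lie in $[1/2,3/2]$. For $\tau=\pm1$, let $f^\tau$ be the density with all signs equal to $\tau$. Lists of fewer than $M$ candidates are completed by repetition.

An observation from $g_\sigma$ can be generated as follows. Draw the *label* $x\in A$ with probability $k_x/(4n)$, and a blank label with the remaining probability. Given the label $x$, report $x$ if an independent uniform variable is below $(2+\sigma_x)/4$. In all other cases report $x_0$. The sample does not involve the signs at points that never occur as labels.

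Below, $\tau$ and the $\sigma_x$ are independent uniform signs. We fix one window for each trace on $A\cup\{x_0\}$. We also use that, for an absolute constant $c_4>0$,

$$\tfrac12\ell_a(\tfrac12,y)+\tfrac12\ell_a(\tfrac32,y)\ge c_4\qquad\text{for all }y\ge0,\tag{6.11}$$

which follows from (6.4).

*The first inequality.* Let $A$ consist of $\min(n,\lfloor\log_2M\rfloor)$ points of an infinite window $W$, with all $k_x=1$. Take all the $g_\sigma$ as candidates, so that the regret is at least $D_a^W(g_\sigma,\hat f_W)$.

Each point of $A$ is absent from the $n$ labels with probability at least $3/4$. Given its absence, its sign is uniform and independent of the sample. By (6.11), the expected regret is at least $3c_4|A|/(32n)$.

*The second inequality.* Let $A\cup\{x_0\}$ be a shattered set of size $\min(n,V)$, with all $k_x=1$. Take the candidates $f^{1}$ and $f^{-1}$. Let $A^*$ be the set of points of $A$ absent from the labels, and let $W$ have trace $\{x\in A^*:\sigma_x=\tau\}$. Then $D_a^W(g_\sigma,f^\tau)=0$.

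Reversing $\tau$ together with all signs in $A^*$ preserves the joint law, and it changes neither the sample nor $W$. Thus $\tau$ is uniform given the sample and $W$. By (6.11), the expected regret is at least $c_4E|W\cap A|/(8n)\ge3c_4|A|/(64n)$.

*The third inequality.* Choose $S$ attaining the maximum in (2.1). If $|S|<2V$, then $\gamma\le2V$ and there is nothing to prove. Otherwise some $x_0\in S$ lies in at most half of the traces counted in (2.1). Put $A=S\setminus\{x_0\}$.

Among the counted traces that avoid $x_0$, a fraction at least $1/(V+1)$ have the same size $q\le V$. If $q=0$, then again $\gamma\le CV$, so let $q\ge1$. Color $A$ at random with $q$ colors. A set of size $q$ receives all colors with probability $q!/q^q\ge e^{-V}$. Hence there are a partition $A=A_1\cup\dots\cup A_q$ and a family $\mathcal T$ of traces $\{z_1,\dots,z_q\}$, with $z_i\in A_i$, such that

$$\log|\mathcal T|\ge\gamma-CV.\tag{6.12}$$

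We now randomize the weights. Independently for each $x\in A$, let $P(k_x=k)=2^{-k}$ for $k\ge1$, and, given $k_x$, let $Q_x$ be Poisson with mean $k_x/4$. Put $A^*=\{x:Q_x=0\}$. Then

$$P\{k_x=k,\ x\in A^*,\ \sigma_x=\tau\mid\tau\}=2^{-k-1}e^{-k/4}\ge6^{-k}.\tag{6.13}$$

By Markov's inequality, $\sum_xk_x\le4n$ with probability at least $1/2$. In that case take $Q_x$ copies of each label $x$, add an independent Poisson number of blanks with mean $n-\sum_xk_x/4$, and order the labels at random. Their total number is Poisson with mean $n$, so it is at least $n$ with probability at least $1/2$.

Let $\Omega$ be the event that both conditions hold, so that $P(\Omega)\ge1/4$. On $\Omega$, generate the observations from the first $n$ labels. Given $\Omega$, the weights and $\sigma$, they are a random sample from $g_\sigma$. The candidates are $f^1$ and $f^{-1}$, and the estimation rule may depend on the weights.

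We select a member of $\mathcal T$ one point at a time. Suppose that $z_1,\dots,z_{i-1}$ have been chosen and that $N$ members of $\mathcal T$ contain them. Rank the points of $A_i$ in decreasing order of how many of these members contain them, breaking ties by a fixed rule. Since $\sum_{b\ge1}1/(2b^2)<1$, there is a least $b_i$ such that the point of rank $b_i$ lies in at least $N/(2b_i^2)$ of these members. Put $r_i=\lfloor\log_{12}b_i\rfloor$.

Call step $i$ a *success* if one of the first $b_i$ points has weight $r_i$, belongs to $A^*$ and has sign $\tau$. In that case let $z_i$ be the first such point. Otherwise let $z_i$ be the point of rank one.

Step $i$ divides the number of remaining members by at most $2b_i^2$, and exactly one member remains at the end. By (6.12), for every outcome,

$$\sum_{i=1}^qr_i\ge c\gamma-CV.\tag{6.14}$$

The variables attached to $A_i$ are independent of $\tau$ and of the earlier steps. If $r_i\ge1$, then (6.13) bounds the conditional probability of failure by $\exp(-b_i6^{-r_i})\le\exp(-2^{r_i})$. Also, the point of rank one has conditional expected weight $2$. Therefore

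$$E\sum_{\text{failures}}r_i\le V,\qquad E\sum_{\text{failures}}k_{z_i}\le2V.\tag{6.15}$$

Let $W$ have trace $\{z_1,\dots,z_q\}$. At a success, $g_\sigma(z_i)=f^\tau(z_i)=1+\tau/2$. Hence, on $\Omega$,

$$8n\{D_a^W(g_\sigma,\hat f_W)-D_a^W(g_\sigma,f^\tau)\}\ge\sum_{\text{successes}}r_i\,\ell_a\big(1+\tfrac\tau2,\hat f_W(z_i)\big)-C\sum_{\text{failures}}k_{z_i}.$$

Reversing $\tau$ together with all signs in $A^*$ preserves the joint law. It leaves unchanged the weights, $\Omega$, the sample, the points $z_i$ and the set of successes. We may therefore average over $\tau$ and apply (6.11). By (6.14) and (6.15), the expectation of $1_\Omega$ times the right side is at least $c\gamma-CV$.

The simultaneous regret is nonnegative and dominates the difference on the left. So its conditional expectation given $\Omega$ is at least $(c\gamma-CV)/(8n)$. This holds however a rule is chosen for each of the finitely many weight vectors with $\sum_xk_x\le4n$. Choosing nearly minimax rules proves the third inequality in (6.10). ∎
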